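# How Robust Must a Network Be for Projection-based Resilient Consensus with Function Approximation?

Claude

*Autonomous unpublished manuscript*

## Abstract

In projection-based resilient consensus, learning agents project their neighbors' parameters onto the current feature vector and trim the resulting scalars. We determine the network robustness that this method needs with $n$ cooperative and $H$ Byzantine agents. If any two feature vectors are parallel or orthogonal, robustness $2H+1$ suffices. For every other feature family and every irreducible Markov chain, it does not. With $L=n/H$ large and a fixed positive self-weight, the necessary and sufficient robustness is $\Theta(n\log\log L/\log L)$ for directed networks and $\Theta((Hn^2)^{1/3})$ for undirected networks. Ring lattices need degree $\Theta(\sqrt{Hn})$. The sufficient conditions do not depend on the features or their dimension. Below the thresholds, Byzantine agents can make the cooperative parameters diverge exponentially, even when all rewards are identical.

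## 1. Introduction

In decentralized multi-agent reinforcement learning (MARL), agents with private rewards estimate a team-average value function by exchanging parameter vectors. A Byzantine agent may send arbitrary vectors, so the others must filter what they receive. For scalars, discarding up to $H$ extreme values on each side gives consensus on every $(2H+1)$-robust network (LeBlanc et al., 2013). Keeping vectors in the cooperative convex hull requires redundancy that grows with the dimension (Vaidya, 2014).

Figura et al. (2021) proposed an attractive way around this obstacle. A temporal-difference (TD) update moves all parameters along one common feature vector, so the agents can apply the scalar filter in that direction alone. However, the direction changes over time, and a step that narrows the disagreement in one direction may widen it in another. We therefore ask:

> *How robust must the network be for projection-based consensus to withstand $H$ Byzantine agents, and how does the answer depend on the features?*

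### 1.1 Relevant Work

Figura et al. (2021, Algorithm 2) state that $(2H+1)$-robustness gives consensus and bounded parameters. The abstract of the journal version (Ye et al., 2024) announces the same guarantee, and the condition is still quoted as sufficient (Lee and Panagou, 2026). Theorem 9 below disproves the statement under the assumptions of the 2021 paper. Its proof treats row stochastic matrices as Euclidean nonexpansions on vectors orthogonal to $\mathbf 1$, which they need not be. We have not compared the full hypotheses of the journal version.

Wu et al. (2021) study TD learning with element-wise trimming. Hairi et al. (2024) show that exact evaluation of the team average is generally impossible, and Lee and Panagou (2026) recover it under a weaker attack model. Those impossibility and exactness results concern bias, whereas our lower bounds concern divergence.

Our analysis uses quadratic Lyapunov functions, which consensus algorithms need not possess (Olshevsky and Tsitsiklis, 2008). The closest positive result is that of Gaucher et al. (2025). They prove variance contraction for robust gossip when the algebraic connectivity exceeds a multiple of the Byzantine weight, and they ask how this quantity relates to robustness. Our undirected upper bound follows their variance approach and supplies such a relation.

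### 1.2 Contributions

We characterize the features for which $(2H+1)$-robustness suffices. For all other features, we find the order of the required robustness in three classes of networks. The main ingredient is an attack that works for every Markov chain as soon as two feature vectors are neither parallel nor orthogonal. It exploits the fact that two such directions allow the adversary to rotate one spatial Fourier mode of the disagreement while leaving another fixed.

### 1.3 Paper Organization

Section 2 gives the model. Section 3 describes the learning algorithm and the attack. Section 4 states the results, which are proved in the appendices.

## 2. Background

### 2.1 Networked Policy Evaluation

As in the critic analysis of Figura et al. (2021), the policy is fixed. We write $s_t$ for the state-action pair at time $t$.

**Assumption 1.** The Markov chain $\{s_t\}$ is finite and irreducible. The features $\phi(s)$ are nonzero and span $\mathbb R^d$. The discount factor satisfies $\gamma\in[0,1)$.

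**Assumption 2.** The step sizes are positive and nonincreasing, with $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$ and $2\alpha_0\max_s|\phi(s)|^2<1$.

Cooperative agent $i\in\{1,\dots,n\}$ receives the reward $r^i(s)$. Let $\bar r$ be the average reward and let $\sigma=\max_{i,j,s}|r^i(s)-r^j(s)|$. Put
$$\phi_t=\phi(s_t),\qquad A_t=\phi_t(\gamma\phi_{t+1}-\phi_t)^T,\qquad u(s)=\phi(s)/|\phi(s)|.$$
The target $x^*$ solves $\mathbb E[A_tx^*+\bar r(s_t)\phi_t]=0$ in stationarity. The case $\gamma>0$ is the critic, and $\gamma=0$ is the team-average reward estimator.

Two features are *oblique* if they are neither parallel nor orthogonal. A family with no oblique pair is *tabular*. Up to scaling and rotation, tabular features are state aggregation.

### 2.2 Robust Networks

A network is *$\zeta$-robust* if, of any two disjoint nonempty sets of agents, one contains an agent with at least $\zeta$ in-neighbors outside that set. In the *ring lattice of radius $R$*, where $2R<n$, the cooperative agents form $\mathbb Z_n$ and $i$ is adjacent to $i\pm1,\dots,i\pm R$.

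**Assumption 3.** The network is fixed and contains at most $H$ Byzantine agents, where $H\ge1$. They observe the history and the current messages, and may send different vectors to different neighbors.

Let $\mathcal N_i$ consist of $i$ and its cooperative in-neighbors, and let $m_i=|\mathcal N_i|$. For $y\in\mathbb R^n$, define
$$\mu_i=(Wy)_i=\frac1{m_i}\sum_{l\in\mathcal N_i}y_l,\qquad \mathcal E_i=\sum_{l\in\mathcal N_i}(y_l-y_i)^2 .$$

## 3. Algorithms

### 3.1 Resilient Projection-based Consensus

Fix a self-weight $\beta\in[0,1)$. The value $\beta=0$ gives plain averaging.

> **Algorithm 1** (Figura et al., 2021). At time $t$, with $u_t=u(s_t)$, each cooperative agent $i$ does the following.
>
> 1. Send $\tilde x_t^i=x_t^i+\alpha_t(A_tx_t^i+r^i(s_t)\phi_t)$ and put $y_i=u_t^T\tilde x_t^i$.
> 2. Project the received vectors onto $u_t$. Discard the $H$ largest values above $y_i$ and the $H$ smallest below $y_i$, or all values on a side that has fewer.
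> 3. Put $y_i^+=\beta y_i+(1-\beta)\cdot(\text{mean of the retained values, including }y_i)$.
> 4. Put $x_{t+1}^i=\tilde x_t^i+(y_i^+-y_i)u_t$.

The original formulation trims estimated TD errors. These are increasing affine functions of the projections, so the two formulations agree. We write $X_t$ and $\tilde X_t$ for the matrices with rows $x_t^i$ and $\tilde x^i_t$.

The next two lemmas bound the adversary's influence from above and below.

**Lemma 1.** *All retained values lie in $[\min y,\max y]$. Let $J_i$ index the cooperative values that agent $i$ discards. If $m_i\ge4H$, its retained mean is $\mu_i+e_i$, where*
$$|e_i|\le\frac2{m_i}\Big(2\sum_{l\in J_i}|y_l-\mu_i|+H|y_i-\mu_i|\Big)\le\frac{7\sqrt{H\mathcal E_i}}{m_i}.\tag{1}$$

Suppose now that $y$ has distinct entries, and let $b_i$ count the values in $\mathcal N_i$ below $y_i$. Let $\mu_i^+$ be the mean over $\mathcal N_i$ after the lowest $\min(H,b_i)$ values are deleted. Define $\mu_i^-$ symmetrically. Let $S_i(j)$ be the sum of $\mu_i-y_l$ over the $j$ lowest values in $\mathcal N_i$.

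**Lemma 2.** *If $m_i\ge4H$ and agent $i$ hears $H$ Byzantine agents, they can force its retained mean to be any point of $[\mu_i^-,\mu_i^+]$. This interval is nondegenerate and contains $\mu_i$. Moreover, for $j\le H$,*
$$m_i(\mu_i^+-\mu_i)\ge S_i(\min(H,b_i)),\qquad S_i(H)\ge\frac H{2m_i}\sum_{l\in\mathcal N_i}|y_l-\mu_i|,\qquad S_i(j)\le2S_i(H).\tag{2}$$
*The symmetric bounds hold for $\mu_i^-$.*

### 3.2 An Attack on Oblique Features

Let $\mathcal T$ be the real span of $\cos\xi,\sin\xi,\cos3\xi,\sin3\xi$. Given angles $\xi_j$ and weights $\pi_j\ge0$ that sum to one, put
$$\langle g,y\rangle=\sum_j\pi_jg(\xi_j)y_j,\qquad \hat y_l=\sum_j\pi_je^{-\mathrm il\xi_j}y_j .$$
For $g\in\mathcal T$, let $y^g_j$ equal $\mu_j^+$ if $g(\xi_j)\ge0$ and $\mu_j^-$ otherwise.

**Definition (steerable network).** A network is *$\eta$-steerable* if every cooperative agent hears $H$ Byzantine agents and has $m_i\ge4H$, and there are angles, weights and $h\in(0,\eta]$ with the following properties.

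- **(W)** For $l=1,3$, we have $\hat{\mathbf 1}_l=0$ and $\widehat{(Wy)}_l=\lambda_l\hat y_l$ for all $y$, where $\lambda_l\in[1-\eta h,1]$.
- **(P)** For all $y$ with distinct entries and all $g,\chi\in\mathcal T$ with $|\chi|\le|g|$ pointwise,
$$\langle g,y^g-Wy\rangle\ge h\langle\chi',y\rangle-\eta h\|g\|_\infty(|\hat y_1|+|\hat y_3|).$$

Let $U\ne\{0\}$ be the span of the features that belong to an oblique pair. Every other feature is orthogonal to $U$. Let $z_l$ be the component in $U\otimes\mathbb C$ of $\sum_j\pi_je^{-\mathrm il\xi_j}x^j$, and put $Z=(z_1,z_3)$.

A *test function* is $\psi(\xi)=\operatorname{Re}(w_1e^{\mathrm i\xi}+w_3e^{3\mathrm i\xi})$ with $w_1,w_3\in U\otimes\mathbb C$. We identify it with $(w_1,w_3)$ and write
$$\langle\psi,Z\rangle=\sum_j\pi_j\psi(\xi_j)^Tx^j=\operatorname{Re}(w_1^*z_1+w_3^*z_3).$$

A *move at $s$*, where $u=u(s)\in U$, is a smooth curve of test functions on a compact interval such that
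$$\partial_\tau\psi_\tau=-u\chi_\tau',\qquad\chi_\tau\in\mathcal T,\qquad|\chi_\tau|\le|u^T\psi_\tau|.\tag{3}$$
A *path* is a finite concatenation of moves. Paths can be reversed. By (P), the adversary can follow a path while almost preserving a lower bound on $\langle\psi,Z\rangle$.

**Lemma 3.** *There are $\kappa\in(0,1/4]$ and finitely many paths, depending only on the features, with the following properties. Each path ends at some $(w,0)$ with $|w|=1$. For every $Z$, one of them starts at a test function $\psi$ with*
$$\langle\psi,Z\rangle\ge(1+3\kappa)\|Z\|,\qquad\text{where }\|Z\|:=|z_1|+\kappa|z_3|.$$

> **Algorithm 2** (attack). Repeat the following block.
>
> 1. Let $V$ be the current value of $\|Z_t\|$ and select a path by Lemma 3. Cut its moves into $O(1/h)$ pieces of duration at most $(1-\beta)h$.
> 2. For each piece $[\tau,\tau+h']$ in turn, use the target $Wy$ while waiting for the state of its move. At that state, use the target $y^g$ with $g=u_t^T\psi_{\tau+h'}$, and pass to the next piece.
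> 3. End the block when the path is completed, when $\|Z_t\|\ge2V$, or after $T$ steps.
>
> At every step, draw the retained means independently and uniformly from the points of $[\mu_i^-,\mu_i^+]$ within $\alpha_t\|Z_t\|$ of their targets.

The randomization only serves to prevent ties. The horizon $T$ is fixed in the proof of Lemma 8.

## 4. Convergence Results

Assumptions 1–3 hold throughout.

**Definition (resilience).** Algorithm 1 is *resilient* on a network if there is a constant $K$ such that, for all rewards, step sizes, initial parameters and attacks, with probability one,
$$x_t^i-x_t^j\to0\quad\text{and}\quad\limsup_t|x_t^i-x^*|\le K\sigma\qquad\text{for all }i,j.$$

**Definition (instability).** Algorithm 1 is *unstable* on a network if, for all rewards and step sizes, some attack has the following effect for Lebesgue-almost every $X_0$. The event
$$\liminf_t\ \frac1t\log\max_{i,j}|x_t^i-x_t^j|>0$$
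has probability at least $1-K\sum_t\alpha_t^2$, where $K$ may depend on $X_0$ and the rewards but not on the step sizes. It has probability one if $\sigma=0$ and either $\gamma=0$ or $U=\mathbb R^d$.

### 4.1 Resilience

**Lemma 4.** *Let $\mathcal D$ be a seminorm on $\mathbb R^{n\times d}$ that vanishes exactly at consensus, and suppose that $\mathcal D(X_{t+1})\le\mathcal D(\tilde X_t)$ always holds. Suppose also that for every $\ell$ there are $\rho<1$ and $K$ such that*
$$\mathcal D(X_{t+\ell})\le\rho\,\mathcal D(X_t)+K\omega,\qquad\omega=\sum_{j=t}^{t+\ell-1}\mathcal D(\tilde X_j-X_j),\tag{4}$$
*whenever $s_t,\dots,s_{t+\ell-1}$ visits each state at least $n$ times. Then Algorithm 1 is resilient.*

**Lemma 5.** *Let $p^2$ be a positive semidefinite quadratic form on $\mathbb R^n$ with kernel $\mathbb R\mathbf 1$. If there is $\rho_0<1$ such that $p(y^+)\le\rho_0p(y)$ for all $y$ and all attacks, then Algorithm 1 is resilient for all features.*

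**Theorem 6.** *For tabular features, Algorithm 1 is resilient on every $(2H+1)$-robust network.*

**Theorem 7.** *Let $L=n/H\ge16$. There is a constant $C_0$, depending only on $\beta$, such that Algorithm 1 is resilient for all features in each of the following cases.*

1. *$\beta>0$ and the network is $\zeta$-robust with $\zeta\ge C_0n\log\log L/\log L$.*
2. *$\beta>0$ and the network is undirected and $\zeta$-robust with $\zeta\ge C_0(Hn^2)^{1/3}$.*
3. *The cooperative agents form a ring lattice of radius $R\ge C_0\sqrt{Hn}$.*

**Proof Sketch.** A quadratic form splits over orthogonal directions, so a decrease along the current feature is a decrease of the whole disagreement. We construct a suitable form in each case and control the attack by (1).

### 4.2 Instability

**Lemma 8.** *For non-tabular features there is $\eta_0>0$, depending only on the chain, the features and $\beta$, such that Algorithm 1 is unstable on every $\eta_0$-steerable network.*

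**Theorem 9.** *Fix any chain, any non-tabular features and any $\beta\in[0,1)$. There are $c_0>0$ and $L_0$ such that, whenever $L=n/H\ge L_0$, Algorithm 1 is unstable on the following networks. In each, $H$ Byzantine agents are adjacent to all other agents.*

1. *Some $\zeta$-robust network with $\zeta\ge c_0n\log\log L/\log L$.*
2. *Some undirected $\zeta$-robust network with $\zeta\ge c_0(Hn^2)^{1/3}$.*
3. *Every ring lattice with $4H+1\le R\le c_0\sqrt{Hn}$. These networks are $\lceil R/2\rceil$-robust, hence $(2H+1)$-robust.*

**Proof Sketch.** On a ring, the attack amplifies the slow modes at a rate of order $H/n$, while averaging damps them at a rate of order $R^2/n^2$. For the first two claims, we attach slowly mixing spokes to a hub and join neighboring spokes by $H$ links per agent.

**Corollary 10.** *Fix a chain, non-tabular features and $\beta\in(0,1)$. As $L\to\infty$, the least robustness that guarantees resilience is $\Theta(n\log\log L/\log L)$ among all networks and $\Theta((Hn^2)^{1/3})$ among undirected networks.*

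## 5. Conclusion

Projection-based consensus has a robustness threshold that does not grow with the parameter dimension. It does grow with the number of agents, unless the features are tabular. Even a single Byzantine agent can destabilize networks whose robustness is nearly linear in $n$. We have not analyzed the actor, and the first two parts of Theorem 7 do not cover $\beta=0$. The instability results cover every self-weight.

## Appendix A. Proofs of Theoretical Results

Constants $c,C>0$ are independent of the network and of $H$. In A.2 they depend only on $\beta$. In the proof of Lemma 8 they may also depend on the chain and the features. Constants $K$ may also depend on the network.

### A.1 The Scalar Step

**Proof of Lemma 1.** Suppose that $j\ge1$ Byzantine values above $y_i$ are retained. Then $H$ values at least as large were discarded, and at least $j$ of them are cooperative. The same holds below $y_i$. Thus the retained Byzantine values different from $y_i$ can be matched to distinct $l\in J_i$, so that each lies between $y_i$ and $y_l$.

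At least $m_i/2$ values are retained, and $\sum_{l\in\mathcal N_i}(y_l-\mu_i)=0$. This gives the first inequality in (1). The second follows from $|J_i|\le2H$, $\sum_{l\in\mathcal N_i}(y_l-\mu_i)^2\le\mathcal E_i$ and $m_i(y_i-\mu_i)^2\le\mathcal E_i$. ∎

**Proof of Lemma 2.** Let all Byzantine agents send the value $v$, and let $f(v)$ be the retained mean. It is continuous off $y_i$. It equals $\mu_i^-$ for very small $v$ and $\mu_i^+$ for very large $v$.

Let $a$ and $b$ count the cooperative values above and below $y_i$. At least one of them is at least $H$. The limits $f(y_i-)$ and $f(y_i+)$ average the same cooperative values together with $\min(H,b)$ and $\min(H,a)$ extra copies of $y_i$, respectively. The value $f(y_i)$ uses $H$ extra copies, so it equals one of these limits.

If $a<H$, no value in these averages exceeds $y_i$. If $b<H$, none is below $y_i$. In all cases $f(y_i+)\le f(y_i-)$. Since $f$ can only jump downward, it takes every value in $[\mu_i^-,\mu_i^+]$.

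Deleting the $j$ lowest values raises the mean by $S_i(j)/(m_i-j)$, which is positive for $0<j<m_i$. This proves nondegeneracy and the first bound in (2). The other two hold because $S_i$ is concave, vanishes at $0$ and $m_i$, and has maximum $\frac12\sum_{l\in\mathcal N_i}|y_l-\mu_i|$. ∎

### A.2 Resilience

Lemma 4 is proved in Appendix B.

**Proof of Lemma 5.** Put $\mathcal D(X)^2=\sum_kp(Xe_k)^2$, which is independent of the orthonormal basis $(e_k)$. Taking a basis that contains $u_t$, and writing $y_t=\tilde X_tu_t$, we get
$$\mathcal D(X_{t+1})^2\le\mathcal D(\tilde X_t)^2-(1-\rho_0^2)p(y_t)^2,\qquad\mathcal D(X_{t+1}-\tilde X_t)\le2p(y_t).$$

Consider a window as in (4). Let $D=\mathcal D(X_t)$ and let $S$ be the largest $p(y_j)$ in the window. Then $p(X_tu(s))\le(2\ell+1)S+\omega$ for every $s$. The features span $\mathbb R^d$, so $D\le K(S+\omega)$ for some $K\ge1$.

If $\omega\ge D/(2K)$, then (4) follows from $\mathcal D(X_{t+\ell})\le D+\omega$. Otherwise $S\ge D/(2K)$, and (4) follows from
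$$\mathcal D(X_{t+\ell})\le\big((D+\omega)^2-(1-\rho_0^2)S^2\big)^{1/2}+\omega.\qquad∎$$

**Proof of Theorem 6.** Every $u(s)$ is, up to sign, a member of one orthonormal basis $(e_k)$. Put $\mathcal D(X)=\max_k\operatorname{range}(Xe_k)$. By Lemma 1, consensus steps do not increase it. We verify (4) with the nested-set argument of LeBlanc et al. (2013).

Fix $k$. Let $y^{(0)},\dots,y^{(n-1)}$ be the inputs at $n$ successive visits to the direction $e_k$, and let $y^{(n)}$ be the last output. After subtracting constants, $y^{(0)}\in[0,\Delta]^n$ with $\Delta\le\mathcal D(X_t)+\omega$, and entries change by at most $\omega$ between visits. Hence $y^{(j)}\in[-j\omega,\Delta+j\omega]^n$. Each retained value has weight at least $\nu=(1-\beta)/(n+H)$. Define the disjoint sets
$$T_j^+=\{i:y_i^{(j)}>\Delta+j\omega-\nu^j\Delta/2\},\qquad T_j^-=\{i:y_i^{(j)}<-j\omega+\nu^j\Delta/2\}.$$

Suppose that $i$ is outside $T_j^+$, or has $H+1$ cooperative in-neighbors outside it. Then $i$ retains a value at or below the threshold of $T_j^+$, so $i\notin T_{j+1}^+$. The same holds for $T_j^-$.

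The cooperative subgraph is $(H+1)$-robust. Thus $|T_j^+|+|T_j^-|$ decreases while both sets are nonempty, and one of $T_n^\pm$ is empty. It follows that $\operatorname{range}(y^{(n)})\le(1-\nu^n/2)\Delta+2n\omega$, which gives (4). ∎

**Proof of Theorem 7.** We verify the hypothesis of Lemma 5. In cases 1 and 2 the cooperative subgraph is $\varrho$-robust with $\varrho=\zeta-H\ge\zeta/2$, so its in-degrees are at least $\varrho$. For large $C_0$, we have $m_i\ge4H$ in all three cases.

Given two disjoint nonempty sets of cooperative agents, call a member of either set *exposed* if it has at least $\varrho/2$ cooperative in-neighbors outside its set. We use a standard consequence of robustness:

(∗) *Either one of the sets is entirely exposed, or more than $\varrho/2$ agents are exposed.*

To prove (∗), remove the exposed agents from both sets and apply $\varrho$-robustness to what remains.

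*Case 1.* Put $P=\beta I+(1-\beta)W$, $k=\lceil2n/\varrho\rceil\ge2$ and $\nu=\min\{\beta,(1-\beta)/k\}$. Repeat the nested-set argument for $P$ with $\omega=0$. An agent outside a set stays outside, and an exposed agent leaves. By (∗), one set is empty after $k$ steps. Hence $P^k$ multiplies the range by at most $1-\nu^k/2$.

Let $|y|_0=\min_a|y-a\mathbf 1|$. We have $\operatorname{range}(Wy)\le2|y|_0/\sqrt\varrho$ and $|y|_0\le\frac12\sqrt n\operatorname{range}(y)$. The identity
$$P^t=\beta^tI+(1-\beta)\sum_{j<t}\beta^jP^{t-1-j}W$$
therefore gives
$$\sum_{t\ge0}|P^ty|_0\le G|y|_0,\qquad G=(1-\beta)^{-1}+2k^{3/2}\nu^{-k}\le k^{Ck}.$$

Define $p(y)^2=\sum_{t\ge0}|P^ty|_0^2$. Then $|y|_0\le p(y)\le G|y|_0$ and $p(Py)^2=p(y)^2-|y|_0^2$. Since $\sum_i\mathcal E_i\le2n|y|_0^2$, inequality (1) yields $|e|\le5kL^{-1/2}|y|_0$. Hence
$$p(y^+)\le\Big(1-\frac1{2G^2}+5GkL^{-1/2}\Big)p(y).$$
The hypothesis gives $k\le(6/C_0)\log L/\log\log L$, so $k^k\le L^{6/C_0}$ when $C_0\ge6$. For large $C_0$, the factor above is less than one.

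*Case 2.* Use the inner product $(y,z)_m=\sum_im_iy_iz_i$, and put $p(y)=\min_a\|y-a\mathbf 1\|_m$. Normalize $y$ so that $\sum_im_iy_i=0$, and let $\mathcal E=\frac12\sum_i\mathcal E_i$. We first show that
$$\sum_iy_i^2\le Cn^2\varrho^{-3}\mathcal E.\tag{5}$$
In particular, the algebraic connectivity is at least $c\varrho^3/n^2$.

Sort the values as $y_1\le\dots\le y_n$. Put $w=\lfloor\varrho/4\rfloor$, $J=\lfloor n/w\rfloor-1$ and $I=[y_w,y_{Jw}]$. For $1\le j<J$, apply (∗) to $\{1,\dots,jw\}$ and $\{(j+1)w,\dots,n\}$. At least $w$ agents are exposed, and each has at least $w$ neighbors in the other set. So at least $w^2/2$ edges join the two sets. The squared difference across an edge is at least the sum of the squared gaps that it spans. Therefore
$$\mathcal E\ge\frac{w^2}2\sum_{j<J}(y_{(j+1)w}-y_{jw})^2\ge\frac{w^3}{2n}|I|^2 .$$

Let $d_i=\operatorname{dist}(y_i,I)$. Fewer than $\varrho/2$ values lie on either side of $I$, so $\mathcal E_i\ge m_id_i^2/4$. Hence $\sum_im_id_i^2\le8\mathcal E$, and Jensen's inequality gives $\operatorname{dist}(0,I)^2\le8\mathcal E/(n\varrho)$. Now (5) follows from $|y_i|\le d_i+|I|+\operatorname{dist}(0,I)$.

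Let $\epsilon=(Hn^2/\varrho^3)^{1/2}$. By (1) and (5),
$$|(y,e)_m|\le C\epsilon\mathcal E,\qquad\|e\|_m^2\le C\epsilon^2\mathcal E.$$
Also $(y,y-\mu)_m=\mathcal E$ and $\|y-\mu\|_m^2\le2\mathcal E$. Expanding $y^+=y+(1-\beta)(\mu-y+e)$ gives
$$p(y^+)^2\le p(y)^2-2(1-\beta)(\beta-C\epsilon)\mathcal E .$$
For large $C_0$ this is a strict contraction, by (5).

*Case 3.* Put $m=2R+1$, $v=(I-W)y$ and $p(y)^2=y^T(I-W)y$. At a frequency with $2\pi/n\le|\vartheta|\le\pi$, the eigenvalue of $W$ is
$$\frac{\sin(m\vartheta/2)}{m\sin(\vartheta/2)} .$$
Its modulus is at most $1/2$ if $|\vartheta|\ge2\pi/m$. Otherwise it lies in $[0,1-cR^2\vartheta^2]$. The map $y\mapsto(\mu_{j+1}-\mu_j)_j$ has a multiplier of modulus at most $\min(|\vartheta|,2/m)$. Hence
$$|(\mu_{j+1}-\mu_j)_j|\le CnR^{-2}|v|.$$

In the first bound of (1), write $y_l-\mu_i=v_l+(\mu_l-\mu_i)$ and use
$$\sum_{l\in J_i}|v_l|\le\Big(2H\sum_{l\in\mathcal N_i}v_l^2\Big)^{1/2},\qquad|\mu_l-\mu_i|\le\sum_{j=i-R}^{i+R-1}|\mu_{j+1}-\mu_j| .$$
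This gives $|e|\le C(\sqrt{H/R}+Hn/R^2)|v|$, which is at most $|v|/8$ for large $C_0$. Therefore
$$p(\mu+e)^2=p(y)^2-v^T(I+W)v+2e^TWv+e^T(I-W)e\le p(y)^2-|v|^2/5 .$$
This is a strict contraction. By convexity of $p$, so is $y^+=\beta y+(1-\beta)(\mu+e)$. ∎

### A.3 The Attack

**Proof of Lemma 3.** Write $\Gamma_u=uu^T$. We use two kinds of moves.

*Rotation.* Taking $\chi=\pm u^T\psi$ in (3) connects $(w_1,w_3)$ to $(e^{\mathrm i\varphi\Gamma_u}w_1,e^{3\mathrm i\varphi\Gamma_u}w_3)$ for every real $\varphi$.

*Reshaping.* Let $v\in U$ be a feature direction, and let $v^Tw=ae^{\mathrm i\vartheta}$ with $a>0$. Put $t=\xi+\vartheta$, and add $\epsilon av(\cos t+3\cos3t)$ to the test function $(w,0)$. For $|\epsilon|\le1/16$, the $v$-component is
$$a\cos t\,\big(1+\epsilon(12\cos^2t-8)\big),$$
which has modulus at least $\frac a2|\cos t|$. Moreover, $\cos t+3\cos3t=(2\sin2t\cos t)'$. Hence varying $\epsilon$ at speed $1/4$ is a move. The pairing of the resulting test function with $(z,z_3)$ is
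$$\operatorname{Re}(w^*z)+\epsilon af(\vartheta),\qquad f(\vartheta)=\operatorname{Re}\big(e^{-\mathrm i\vartheta}v^Tz+3e^{-3\mathrm i\vartheta}v^Tz_3\big).\tag{6}$$

We claim that for every $Z\ne0$, some $\psi$ with $\langle\psi,Z\rangle>|z_1|$ is connected by a path to some $(w,0)$ with $|w|=1$.

If $z_1=0$, choose $v$ with $v^Tz_3\ne0$. The claim follows from (6) with $z=0$, $w=e^{\mathrm i\vartheta}v$ and a suitable $\vartheta$.

Let $z_1\ne0$. Choose a feature direction $u\in U$ with $u^Tz_1\ne0$, and a feature direction $u'$ oblique to it. Three rotations map $(w_1,w_3)$ to $(Q_\varphi w_1,w_3)$, where
$$Q_\varphi=e^{\mathrm i\varphi\Gamma_{u'}}\,e^{2\pi\mathrm i\Gamma_u/3}\,e^{-\mathrm i\varphi\Gamma_{u'}} .$$
The third mode is unchanged because $e^{2\pi\mathrm i\Gamma_u}=I$.

The vector $Q_0z_1-z_1$ is a nonzero multiple of $u$. The vector $Q_\pi z_1-z_1$ is a multiple of $u-2(u^Tu')u'$, which is not parallel to $u$ because the pair is oblique. So the continuous curve $Q_\varphi z_1$ is not constant. For some feature direction $v\in U$, the number $v^TQ_\varphi z_1$ then takes infinitely many values. We can thus choose $z=Q_\varphi z_1$ with
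$$v^Tz=be^{\mathrm i\vartheta_0},\qquad b>0,\qquad be^{3\mathrm i\vartheta_0}\ne-3v^Tz_3,$$
since these conditions exclude at most four values. Consequently
$$f(\vartheta_0)=b+3\operatorname{Re}(e^{-3\mathrm i\vartheta_0}v^Tz_3)\quad\text{and}\quad f'(\vartheta_0)=9\operatorname{Im}(e^{-3\mathrm i\vartheta_0}v^Tz_3)$$
are not both zero.

Take $w=e^{\mathrm i\delta\Gamma_v}z/|z|$ and the better of $\epsilon=\pm1/16$. Then (6) equals
$$|z_1|-O(\delta^2)+\frac b{16|z_1|}|f(\vartheta_0+\delta)|,$$
which exceeds $|z_1|$ for small $\delta\ne0$. Applying $Q_\varphi^{-1}$ to the first mode of this test function proves the claim, because $Q_\varphi$ is unitary.

By compactness of the sphere $|z_1|+|z_3|=1$, finitely many of these paths achieve
$$\max_\psi\langle\psi,Z\rangle\ge|z_1|+3\kappa(|z_1|+|z_3|)$$
for all $Z$ and some $\kappa\in(0,1/4]$. The right side is at least $(1+3\kappa)\|Z\|$. ∎

**Proof of Lemma 8.** Write $\eta=\eta_0\le1$ and run Algorithm 2.

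*Absence of ties.* Suppose that the law of $X_t$ is absolutely continuous. By Assumption 2, $\tilde X_t$ is one of finitely many invertible affine images of $X_t$. Thus, almost surely, $y$ has distinct entries and $Z_t\ne0$.

By Lemma 2 the prescribed step can be implemented, and the new $u_t$-components have a conditional density. The other components are those of $X_t$. So the law of $X_{t+1}$ is absolutely continuous. Starting from a Gaussian $X_0$ and using Fubini's theorem, we see that the attack is almost surely defined at all times for almost every $X_0$.

*One step.* Let $|Z_t^\perp|$ be the sum of the norms of the $U^\perp$-components of modes 1 and 3, and put $F_t=\sigma+\gamma|Z_t^\perp|$. The local update and the randomization change $Z_t$ by at most $C\alpha_t(\|Z_t\|+F_t)$. Steps with $u_t\perp U$ always use the target $Wy$. Hence (W) gives
$$F_{t+1}\le F_t+C\alpha_t(\|Z_t\|+F_t).\tag{7}$$

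We track $\langle\psi_\tau,Z_t\rangle$, where $\tau$ is the current position on the path. In one step it decreases by at most
$$C\eta h\|Z_t\|+C\alpha_t(\|Z_t\|+F_t).\tag{8}$$
For a waiting step, this follows from (W). For a step that executes the piece $[\tau,\tau+h']$, apply (W) and (P) with $\chi=\frac{h'}{(1-\beta)h}\chi_{\tau+h'}$. Up to an error of the form (8), they give
$$\langle\psi_{\tau+h'},Z_{t+1}\rangle\ge\langle\psi_{\tau+h'}+h'u_t\chi'_{\tau+h'},Z_t\rangle .$$
By (3), the test function on the right is $\psi_\tau+O(h^2)$. Since $h\le\eta$, this proves (8).

*One block.* Let $T=\lceil B/h\rceil$, with $B\ge1$ chosen below. Let $V,F,\alpha$ be the values at the start of the block, and let $V^+,F^+$ be the values at its end. Every step starts with $\|Z_t\|<2V$. By (7), throughout the block,
$$F_t\le F+K_1\alpha(F+V).\tag{9}$$
The losses (8) therefore add up to at most $CB\eta V+K_2\alpha(F+V)$. Suppose that $CB\eta\le\kappa$ and
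$$\alpha(1+F/V)\le\epsilon_0,\tag{10}$$
where $\epsilon_0\le\kappa/K_2$. Then $\langle\psi_\tau,Z_t\rangle\ge(1+\kappa)V$ throughout the block.

It follows that $\|Z_t\|\ge V/M$ throughout, where $M$ bounds the dual norms along the paths. If the path is completed, then $V^+\ge|z_1|\ge(1+\kappa)V$. The bound $V^+\ge(1+\kappa)V$ also holds if the norm doubles.

The expected time needed to complete the path is at most $C/h$, because the chain has bounded expected hitting times. So the block times out with conditional probability at most $C/B$. Choosing $B$ large, and then $\eta_0$ small, we obtain
$$\mathbb E\big[(V/V^+)^2\mid\text{past}\big]\le(1+\kappa)^{-2}+CM^2/B=:\rho<1.\tag{11}$$

*All blocks.* Let $V_k$ and $f_k=F/V$ be the values at the start of block $k$. Let $\mathcal G_k$ be the event that (10) held in all earlier blocks. By (11),
$$\mathbb E[V_k^{-2};\mathcal G_k]\le\rho^kV_0^{-2}.$$
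By the Borel–Cantelli lemma, almost surely on $\bigcap_k\mathcal G_k$ we have $V_k\ge\rho^{-k/4}$ for all large $k$. Blocks last at most $T$ steps, and $\|Z_t\|\le2\max_{i,j}|x_t^i-x_t^j|$. So the disagreement grows exponentially on this event.

If $\sigma=0$ and either $\gamma=0$ or $U=\mathbb R^d$, then $F\equiv0$. Condition (10) then holds in all late blocks. Starting the argument there gives probability one.

In general, decrease $\epsilon_0$ so that $\rho(1+K_1\epsilon_0)^2<1$. Under (10), inequalities (9) and (11) give
$$\mathbb E[f_{k+1}^2\mid\text{past}]\le\rho\big((1+K_1\alpha)f_k+K_1\alpha\big)^2\le f_k^2+K_3\alpha_k^2,$$
because block $k$ starts no earlier than time $k$. Let $a^2=\sum_t\alpha_t^2$. We may assume that $a\le\epsilon_0/2$, since otherwise the claimed bound is trivial for large $K$.

A failure of (10) requires $f_k>\epsilon_0/(2a)$. Stopped at the first failure, $f_k^2+K_3\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale. The maximal inequality bounds the failure probability by $4a^2(f_0^2+K_3a^2)/\epsilon_0^2\le Ka^2$. ∎

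### A.4 The Networks

**Proof of Theorem 9.** Adding Byzantine agents adjacent to everyone preserves robustness. Indeed, a set with no cooperative member hears all $n$ cooperative agents, and otherwise we use the cooperative parts of the two sets. By Lemma 8, it suffices to find robust cooperative networks that are $\eta_0$-steerable.

*Ring lattices.* The circulant digraph with offsets $1,\dots,R$ is $\lceil R/2\rceil$-robust (Usevitch and Panagou, 2017, Theorem 1), and the lattice contains it. Take $\pi_j=1/n$ and $\xi_j=2\pi j/n$. For small $c_0$ we have $R\le n/4$. The eigenvalues in (W) satisfy $0\le1-\lambda_l\le CR^2/n^2$.

To prove (P), consider the clique $B_j=\{j,\dots,j+R\}$. Call a member *interior* if its value is not among the $H$ lowest or the $H$ highest in $B_j$. Put
$$d_j=\sum_{l=0}^R(1-2l/R)\,y_{j+l}.$$
The coefficients sum to zero and have modulus at most one. By (2), every interior $i$ therefore satisfies $|y_i^g-\mu_i|\ge cHR^{-2}|d_j|$.

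We next show that
$$\sum_{i\text{ interior}}|g(\xi_i)|\ge cR\,|g(\xi_j)|.\tag{12}$$
Let $q=\lfloor(R+1-2H)/4\rfloor$, which is at least $(R+1)/16$. Take $4q$ interior members in order, and split them into $q$ quadruples by their rank modulo $q$. Within a quadruple, distances lie between $q$ and $R$.

Now $e^{3\mathrm i\xi}g(\xi)$ is a cubic polynomial in $e^{2\mathrm i\xi}$. On $B_j$, the distance $|e^{2\mathrm i\xi_i}-e^{2\mathrm i\xi_l}|$ is comparable to $|i-l|/n$. Lagrange interpolation thus bounds $|g(\xi_j)|$ by an absolute constant times the sum of $|g|$ over any quadruple. Summing over the quadruples gives (12).

Each agent lies in $R+1$ cliques, and every term $g(\xi_i)(y_i^g-\mu_i)$ is nonnegative. Hence
$$\langle g,y^g-Wy\rangle\ge\frac{cH}{R^2n}\sum_j\chi(\xi_j)d_j=\frac{cH}{R^2}\langle\tilde\chi,y\rangle,$$
where, by Taylor expansion in $\mathcal T$,
$$\tilde\chi=\sum_{l=0}^R\Big(1-\frac{2l}R\Big)\chi\Big(\cdot-\frac{2\pi l}n\Big)=\frac{\pi(R+1)(R+2)}{3n}\big(\chi'+O(R/n)\|g\|_\infty\big).$$
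So (W) and (P) hold with $h$ of order $H/n$ and $\eta=CR^2/(Hn)$. This is at most $\eta_0$ for small $c_0$.

*Hub-and-spoke networks.* Take integers $\zeta\ge2H$ and $q\ge7$ such that $k=\lfloor n/(3q\zeta)\rfloor\ge2$. For $a\in\mathbb Z_q$ and $1\le b\le2k$, form a cluster $B_{a,b}$ of $\zeta$ agents. The remaining agents, at least $2\zeta$ of them, form a clique called the hub. Fix $\zeta$ hub agents as ports, and let $B_{a,0}$ and $B_{a,2k+1}$ denote the set of ports.

Every agent of $B_{a,b}$ hears all of $B_{a,b'}$ for $b'\in I_b$, where $I_b$ is defined as follows.

- In the undirected network, $I_b=\{b-1,b,b+1\}$. The links to the ports are bidirectional.
- In the directed network, $I_b=\{b-1,b\}\cup\{k+2,\dots,2k\}$ for $b\le k$, and $I_b=\{k,\dots,2k\}$ for $b>k$.

In both networks, also join $B_{a,b}$ and $B_{a+1,b}$ by an undirected $H$-regular bipartite graph. All cluster agents then have the same neighborhood size $m=|I_b|\zeta+2H$.

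Both networks are $\zeta$-robust. If a set misses the hub, a member with least index $b$ hears $\zeta$ agents outside it. If two disjoint sets both meet the hub, one of them omits at least $\zeta$ hub agents.

Let $M_{bb'}=\mathbf 1\{b'\in I_b\}/|I_b|$ for $1\le b,b'\le2k$. Let $\lambda\le1$ be the Perron eigenvalue of $M$, with left probability eigenvector $\varpi$. In the undirected case,
$$\lambda=\tfrac13\Big(1+2\cos\tfrac\pi{2k+1}\Big)\ge1-k^{-2}.$$
In the directed case, put $f_b=1-k^{-b}$ for $b\le k$ and $f_b=1$ otherwise. Then $(Mf)_b=f_b$ for $b\le k$, and $(Mf)_b=1-k^{-k}/(k+1)$ otherwise. Hence $\lambda\ge1-k^{-k}$.

Put $\delta=2\pi/q$. Give each agent of $B_{a,b}$ the angle $a\delta$ and the weight $\varpi_b/(q\zeta)$. Give the hub weight zero. Let $\bar y_{a,b}$ be the mean of $y$ on $B_{a,b}$, and let $\nu_{a,b}$ be its mean on $\bigcup_{b'\in I_b}B_{a,b'}$. Then
$$\sum_b\varpi_b\nu_{a,b}=\lambda\sum_b\varpi_b\bar y_{a,b}+(\text{a term independent of }a).\tag{13}$$
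The identities in (W) follow, with
$$\lambda_l=(1-2H/m)\lambda+(2H/m)\cos l\delta\ \ge\ \lambda-9\delta^2H/m .$$

To prove (P), fix $B=B_{a,b}$, $\nu=\nu_{a,b}$ and $B'=B_{a\pm1,b}$. Put $G_i=m(\mu_i^+-\mu_i)$. We claim that
$$12\sum_{i\in B}G_i\ge H\zeta(\nu-\bar y_{a\pm1,b}).\tag{14}$$

Call $i\in B$ *low* if $b_i<H$. Since $B$ is a clique, at most $H$ of its members are low, and at least $H$ are not. If $i$ is not low, (2) gives
$$|\nu-\mu_i|\le\frac2m\sum_{l\in\mathcal N_i}|y_l-\mu_i|\le\frac{4G_i}H .$$
Using (2) again,
$$\sum_{l\in J}(\nu-y_l)\le6G_i\qquad\text{for all }J\subset\mathcal N_i\text{ with }|J|\le H.\tag{15}$$

If $i$ is low, let $\Sigma=\sum_{l\in\mathcal N_i}(y_i-y_l)_+$. Then $\mu_i\ge y_i-\Sigma/m$, so $G_i\ge S_i(b_i)\ge\Sigma/2$. For $J\subset\mathcal N_i$ with $|J|=H$, this gives
$$\sum_{l\in J}(\nu-y_l)\le H(\nu-y_i)+2G_i.\tag{16}$$

Sum (15) and (16) over $i\in B$, taking $J=\mathcal N_i\cap B'$. The left sides add up to the right side of (14). It remains to bound $H\sum_{i\text{ low}}(\nu-y_i)$. Applying (15) at $H$ members that are not low, with $J$ the set of low members, bounds it by $6\sum_{i\in B}G_i$. This proves (14).

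By (14) and its mirror image, the mean of $g(a\delta)(y^g-\mu)$ on $B$ is at least
$$\frac H{12m}\,g(a\delta)\,(\nu-\bar y_{a\pm1,b})$$
for both signs. Combine the two bounds with the weights $\frac12\big(1\pm\chi(a\delta)/g(a\delta)\big)$, using equal weights if $g(a\delta)=0$. Summing over the clusters and using (13), we get
$$\langle g,y^g-Wy\rangle\ge\frac H{12m}\Big\langle\lambda g-\frac{g(\cdot+\delta)+g(\cdot-\delta)}2+\frac{\chi(\cdot+\delta)-\chi(\cdot-\delta)}2,\ y\Big\rangle .$$
The function in the pairing lies in $\mathcal T$ and equals $\delta\chi'+O(1-\lambda+\delta^2)\|g\|_\infty$. So the network is $\eta$-steerable with
$$h=\frac{\delta H}{12m},\qquad\eta=C\Big(\delta+\frac{(1-\lambda)m}{\delta H}\Big).$$

Fix $q$ so that $C\delta\le\eta_0/2$. In the undirected case, take $\zeta=\lceil c_0(Hn^2)^{1/3}\rceil$. Since $m\le4\zeta$ and $k\ge n/(6q\zeta)$, we have $(1-\lambda)m/H\le Cq^2c_0^3$.

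In the directed case, take $\zeta=\lceil c_0n\log\log L/\log L\rceil$ with $c_0\le1/(48q)$. For large $L$ we have $k\ge4\log L/\log\log L$, and so $k^k\ge L^2$. Since $m\le n$, it follows that $(1-\lambda)m/H\le1/L$.

In both cases, taking $c_0$ small and then $L_0$ large gives $\zeta\ge2H$, $k\ge2$ and $\eta\le\eta_0$. ∎

Instability with sufficiently small step sizes excludes resilience. Corollary 10 therefore follows from Theorems 7 and 9.

## Appendix B. Stochastic Approximation

We prove Lemma 4 by the usual ODE argument (Borkar, 2008).

*Consensus.* Choose $\ell$ so that, from any starting state, a window of length $\ell$ visits every state $n$ times with probability at least $1/2$. Put $D_j=\mathcal D(X_{j\ell})$. We have $\mathcal D(\tilde X_t-X_t)\le K\alpha_t(\mathcal D(X_t)+\sigma)$. By (4), there is $\rho'<1$ such that, for large $j$,
$$\mathbb E[D_{j+1}\mid\text{past}]\le\rho'D_j+K\sigma\alpha_{j\ell},\qquad\mathbb E[D_{j+1}^2\mid\text{past}]\le\rho'D_j^2+K\sigma^2\alpha_{j\ell}^2 .$$
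The second inequality gives $\sum_j\mathbb ED_j^2<\infty$. This proves consensus. It also shows that the martingale $\sum_j(D_{j+1}-\mathbb E[D_{j+1}\mid\text{past}])$ converges.

Let $\Delta_t$ be the change of the cooperative mean in the consensus step. By Lemma 1, $|\Delta_t|\le K\mathcal D(\tilde X_t)$. Summing the first inequality, we obtain, almost surely and uniformly in $b>a$,
$$\sum_{t=a}^{b-1}|\Delta_t|\le K\sigma\sum_{t=a}^{b-1}\alpha_t+o(1)\qquad(a\to\infty).\tag{17}$$

*The mean.* Let $v_t$ be the cooperative mean minus $x^*$. Then
$$v_{t+1}=v_t+\alpha_t(A_tv_t+g_t)+\Delta_t,$$
where $g_t=A_tx^*+\bar r(s_t)\phi_t$ has stationary mean zero. As in Tsitsiklis and Van Roy (1997), the Cauchy–Schwarz inequality shows that the stationary mean $\bar A$ of $A_t$ satisfies
$$v^T\bar Av\le-(1-\gamma)\,\mathbb E(\phi_t^Tv)^2 .$$
Hence $\|I+\tau\bar A\|\le1-c\tau$ for small $\tau>0$.

The series $\sum_t\alpha_t(A_t-\bar A)$ and $\sum_t\alpha_tg_t$ converge almost surely. Indeed, the Poisson equation for the finite chain $(s_t,s_{t+1})$ writes $A_t-\bar A$ and $g_t$ as bounded martingale differences plus telescoping terms. The first part is controlled by $\sum_t\alpha_t^2<\infty$, and the second by monotonicity of $\alpha_t$.

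Cut time into windows $[a,b)$ on which $\sum\alpha_t=\tau+o(1)$. On late windows, Gronwall's inequality and (17) give $|v_t-v_a|\le K'\tau(1+|v_a|)$, where $K'$ may depend on the rewards. Therefore
$$|v_b|\le(1-c\tau)|v_a|+(K'\tau^2+o(1))(1+|v_a|)+K\sigma\tau .$$
Iterating and then letting $\tau\to0$ gives $\limsup_t|v_t|\le K\sigma/c$. ∎
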